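# An Outer Approximation Method Whose Number of Subproblems Adapts to the Outer Function of a Composite Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $f\circ g$ over a compact convex set, where $g:\mathbb R^n\to\mathbb R^p$ is convex and $f$ is continuous and coordinatewise nondecreasing on a known box containing the feasible values of $g$. Kuno proved that finitely many convex subproblems yield a globally $\epsilon$-optimal solution. We present a variant of his method which, for every such $f$, comes within a factor $O(p^2\log M)$ of the worst-case number of subproblems of the best deterministic method tailored to $f$ and to the tolerance $\epsilon/2$. Here $M$ is a grid size, of order $1/\epsilon$ if $f$ is Lipschitz.

We then evaluate this best number for a fixed $f$ of class $C^2$ with nonvanishing gradient. Suppose that the largest number of concave directions of a level surface of $f$, on the box and also near it, is $\kappa\ge1$. Under a generic regularity condition the number is $\Theta(\epsilon^{-\kappa/2})$. For $p=3$ the condition can be dropped if $f$ is of class $C^s$ with $s>4$, but not if $s<4$.

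**Key words:** Global optimization, composite function, outer approximation method, oracle complexity, centerpoint, partial Legendre transform.

## 1. Introduction

In [6], Kuno extended the outer approximation method from multiplicative programs to objectives $f\circ g$ in which $g$ is convex and $f$ is only continuous and coordinatewise increasing. Each of his iterations solves one convex minimax problem. His main theorem says that finitely many iterations give a globally $\epsilon$-optimal solution, but it does not bound their number. Approximation by unions of rectangles, as used there, is also the basis of monotonic optimization [11], for which Rashwan [10] recently gave an explicit iteration bound.

Two kinds of estimates are available for this class of problems. The first depends on $p$. A grid in the criterion space needs on the order of $\epsilon^{-(p-1)}$ subproblems (see Mittal and Schulz [8]). Polyhedral approximation of the whole efficient frontier lowers this to $O(\epsilon^{-(p-1)/2})$ for Lipschitz $f$ [2, 4].

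The second kind needs a *fixed* subspace that carries all the nonconvexity. Vavasis [12] obtained the exponent $d/2$ for quadratic functions with $d$ negative eigenvalues. For a smooth d.c. scheme, in which the two signs of curvature exchange roles, Pirani [9] obtained the exponent $d/2$, where $d$ is the least rank of a constant semidefinite matrix dominating all Hessians. He also observed that $d$ can exceed the pointwise number of eigenvalues of the relevant sign.

In multiple objective decision making, a utility function is often concave in some directions and convex in others, and these directions vary from point to point. Neither kind of estimate tells us how hard a given $f$ is. In this paper, we will study the least number $N_f(\epsilon)$ of subproblems with which a deterministic method can solve all instances having the outer function $f$. The results are the following.

* For every continuous nondecreasing $f$, a single algorithm needs $O(p^2N_f(\epsilon/2)\log M)$ iterations, where $M$ is a grid size determined by the modulus of continuity of $f$. It uses only values of $f$ and Kuno's subproblem with its multipliers (Theorem 3.2).
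* Let $f$ be $C^2$ with nonvanishing gradient, and let $\kappa\ge1$ be the largest *pointwise* number of concave directions of its level surfaces. Under a generic regularity condition, $N_f(\epsilon)=\Theta(\epsilon^{-\kappa/2})$ (Corollary 5.3). The exponent can be $1/2$ when both earlier estimates give at best $(p-1)/2$.
* Without the regularity condition, we determine the worst exponent over such functions of class $C^s$ in two cases: $2<s\le3$, and $\kappa=p-2$ with $s>2$, $s\ne4$ (Theorems 4.4 and 5.2).

The use of deep points, and of Helly's theorem in analyzing them, comes from the centerpoint method of Basu and Oertel [3]. Writing a nonconvex function as an envelope of convex ones is the idea behind parametric methods for multiplicative programs [7]. Our treatment of degenerate points borrows the stopping-time decomposition of Fefferman and Phong [5].

Section 2 states the master problem and defines $N_f$. In Section 3, we will describe the algorithm and compare it with $N_f$. Section 4 derives upper bounds for smooth $f$, and Section 5 gives lower bounds and examples.

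## 2. The Master Problem and the Cost of Solving It

Let $X\subset\mathbb R^n$ be nonempty, compact and convex, and let $g:\mathbb R^n\to\mathbb R^p$ have convex components, where $p\ge2$. Our problem is

$$
\text{(P)}\qquad\left|\begin{array}{ll}\text{minimize}&f(g(x))\\ \text{subject to}&x\in X.\end{array}\right.
$$

As in [6], we work in a known box of the criterion space, whose upper bounds are included among the constraints of $X$. After scaling, we assume that

$$
g(X)\subset Y_0=[0,1]^p,
$$

and that $f$ is continuous and coordinatewise nondecreasing on $Y_0$. The optimal value $f^*$ of (P) is then that of the master problem, which minimizes $f$ over the convex set

$$
Y=\{y\in Y_0\mid y\ge g(x)\text{ for some }x\in X\}.
$$

Let $e=(1,\dots,1)^{\rm T}$ and $\Lambda=\{\lambda\in\mathbb R^p_+\mid e^{\rm T}\lambda=1\}$. Kuno's subproblem, with unit weights, is

$$
(\mathrm Q(y))\qquad\left|\begin{array}{ll}\text{minimize}&\max_j\,(g_j(x)-y_j)\\ \text{subject to}&x\in X.\end{array}\right.
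$$

We denote its optimal value by $z(y)$.

**Lemma 2.1.** *For each $y$ there is a multiplier $\lambda\in\Lambda$ such that*

$$
\lambda^{\rm T}y'\ge\lambda^{\rm T}y+z(y),\qquad\forall y'\in Y.\tag{2.1}
$$

*Proof:* By the minimax theorem, $z(y)=\max_{\lambda\in\Lambda}\min_{x\in X}\lambda^{\rm T}(g(x)-y)$. Any maximizer satisfies (2.1). □

We will compare our algorithm with methods that may use more general subproblems. A *subproblem* minimizes $\varphi\circ g$ over $X$, where $\varphi:\mathbb R^p\to\mathbb R$ is any continuous, nondecreasing, quasiconvex function. Its answer consists of a minimizer and a closed halfspace (or the whole space) which contains $g(X)$ and on which $\varphi$ has the same minimum. For $(\mathrm Q(y))$ this halfspace is (2.1). Weighted sums and weighted minimax problems are also subproblems.

A *method* is a deterministic procedure that knows $f$, $g$ and $\epsilon$ and has unlimited computing power, but learns about $X$ only through subproblems. For every instance and all valid answers, it must return $x\in X$ with $f(g(x))\le f^*+\epsilon$.

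We define $N_f(\epsilon)$ as the least $N$ such that some method uses at most $N$ subproblems on every instance $(n,X,g)$. Clearly $N_f(\epsilon)\ge1$. It is finite, since one may solve $(\mathrm Q(y))$ at all points of a fine grid.

**Lemma 2.2.** *Let $K\subset Y_0$ be compact and convex and let $B\subset Y_0$ be finite, both nonempty, with $\min_Kf>\max_Bf+\epsilon$. If every open halfspace disjoint from $K$ contains at most $d$ points of $B$, then*

$$
N_f(\epsilon)\ge|B|/d.
$$

*One can take $d=1$ if the midpoint of any two distinct points of $B$ lies in $K$.*

*Proof:* Run a method with $g$ the identity and $X=K$. If it uses fewer than $|B|/d$ subproblems, then some $b\in B$ lies in every returned halfspace. All the answers are then valid for $X=\operatorname{conv}(K\cup\{b\})$ as well. The output lies in $K$, so it is not $\epsilon$-optimal for this second instance. The last assertion follows from convexity of halfspaces. □

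## 3. Outer Approximation Algorithm Using Deep Points

The algorithm of [6] solves $(\mathrm Q(y))$ at a minimizer of the current relaxation. We will instead choose $y$ so that any possible answer discards many candidates.

### 3.1. Choice of the ideal point

For a finite set $B\subset Y_0$, define the *depth* of $y$ by

$$
\operatorname{dep}(y;B)=\min_{\lambda\in\Lambda}|\{b\in B\mid\lambda^{\rm T}b\le\lambda^{\rm T}y\}|.
$$

It is nondecreasing in $y$. The next lemma shows that if any efficient method exists for $f$, then deep points with small objective values exist.

**Lemma 3.1.** *For every nonempty finite $B\subset Y_0$ there is $y\in Y_0$ such that*

$$
f(y)\le\max_Bf+\epsilon,\qquad\operatorname{dep}(y;B)\ge\frac{|B|}{p\,N_f(\epsilon)}.\tag{3.1}
$$

*Proof:* Let $d$ be the greatest depth of a point of $Y_0$ satisfying the first inequality. Points of $B$ satisfy it, so $d\ge1$. We may assume $d<|B|$. Let

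$$
K=Y_0\cap\bigcap_T(\operatorname{conv}T+\mathbb R^p_+),
$$

where $T$ ranges over the subsets of $B$ with $|B\setminus T|\le d$. This set is compact and convex and contains $e$.

Suppose that $\operatorname{dep}(y;B)\le d$, with the minimum attained at $\lambda$. The set $T=\{b\in B\mid\lambda^{\rm T}b>\lambda^{\rm T}y\}$ then shows that $y\notin K$. Hence all points of $K$ have depth greater than $d$, and $\min_Kf>\max_Bf+\epsilon$.

Let $W$ be an open halfspace disjoint from $K$. All the sets $\operatorname{conv}T+\mathbb R^p_+$ contain $e$. By Helly's theorem, some $p$ or fewer of them therefore have no common point in $W\cap Y_0$. Every point of $B\cap W$ is missing from one of the corresponding sets $T$, so $|B\cap W|\le pd$. Lemma 2.2 gives $N_f(\epsilon)\ge|B|/(pd)$. □

### 3.2. Statement of the algorithm

Fix $\delta$ with $0<2\delta<\epsilon$. Let $G=\{0,1/M,\dots,1\}^p$, and let $\lceil y\rceil$ be the least point of $G$ above $y$. We choose $M\ge2$ so that

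$$
f(\lceil y\rceil)\le f(y)+\delta,\qquad\forall y\in Y_0.\tag{3.2}
$$

This is possible by uniform continuity, and it can be ensured by comparing $f$ at opposite corners of the grid cells. If $f$ is Lipschitz, $M=O(1/\delta)$ suffices.

**Algorithm 1.**

*Step 0.* Let $B_0=G$, $f^\circ=+\infty$ and $k=0$.

*Step 1.* If $B_k=\emptyset$, return the incumbent. Otherwise, let $B_k'$ consist of $\lceil|B_k|/2\rceil$ points of $B_k$ with the least values of $f$, and let $t_k=\max_{B_k'}f$. Select $y^k$ maximizing $\operatorname{dep}(y;B_k')$ over all $y\in G$ with $f(y)\le t_k+\epsilon-\delta$.

*Step 2.* Solve $(\mathrm Q(y^k))$ to obtain a solution $x^k$ and a multiplier $\lambda^k$. If $f(g(x^k))<f^\circ$, make $x^k$ the incumbent and let $f^\circ=f(g(x^k))$.

*Step 3.* Let

$$
B_{k+1}=\{b\in B_k\mid(\lambda^k)^{\rm T}(b-y^k)\ge z(y^k),\ \ f(b)<f^\circ-\epsilon+\delta\}.
$$

Increase $k$ by one and go to Step 1. □

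For fixed $p$, a depth can be computed by enumerating the faces of a hyperplane arrangement in $\Lambda$. The work in Steps 1 and 3 is therefore polynomial in $M$ and independent of $n$.

**Theorem 3.2.** *Let $f$ be continuous and nondecreasing on $Y_0$. For every instance of (P), Algorithm 1 returns a globally $\epsilon$-optimal solution after solving at most*

$$
1+2p^2\,N_f(\epsilon-2\delta)\ln(M+1)\tag{3.3}
$$

*subproblems.*

*Proof:* Put $N=N_f(\epsilon-2\delta)$. Apply Lemma 3.1 to $B_k'$ with tolerance $\epsilon-2\delta$, and round the resulting point up. By (3.2) the rounded point is eligible in Step 1, and its depth has not decreased. Hence

$$
\operatorname{dep}(y^k;B_k')\ge|B_k|/(2pN).
$$

If $z(y^k)>0$, the cut in Step 3 removes at least this many points. If $z(y^k)\le0$, then $f^\circ\le f(y^k)\le t_k+\epsilon-\delta$. Every surviving point then has $f(b)<t_k$, so at least half of $B_k$ is removed. In both cases $|B_{k+1}|\le(1-1/(2pN))|B_k|$. Since $|B_0|=(M+1)^p$, the bound (3.3) follows.

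Let $x^*$ solve (P). The point $b^*=\lceil g(x^*)\rceil$ belongs to $Y$ and satisfies every cut. It must therefore have been removed by the second condition of Step 3. Thus $f^\circ\le f(b^*)+\epsilon-\delta\le f^*+\epsilon$. □

The choice $\delta=\epsilon/4$ gives the statement in the introduction. The algorithm does not need to know $N_f$, so any bound on $N_f$ applies to it automatically.

## 4. Sharper Bounds for Smooth Outer Functions

In this section we will bound $N_f$ by covering the level sets of $f$ with convex sets.

### 4.1. Modified algorithm using convex covers

Let $L_t=\{y\in Y_0\mid f(y)\le t\}$. Let $c_f(\epsilon)$ be the least integer $c$ such that, for every $t$, the set $L_t$ is covered by at most $c$ compact convex subsets of $L_{t+\epsilon}$. For a nonempty compact convex set $C$, let $(\mathrm Q(C))$ be the subproblem with the convex function

$$
\varphi(y')=\min_{y\in C}\max_j\,(y'_j-y_j).
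$$

**Algorithm 2.**

*Step 0.* Solve $(\mathrm Q(0))$ to obtain an incumbent, of value $f^\circ$. Let $\underline f=f(0)$.

*Step 1.* Let $\Delta=f^\circ-\underline f$. If $\Delta\le\epsilon$, stop. Otherwise let $t=\underline f+\Delta/2$, and cover $L_t$ by at most $c_f(\Delta/4)$ compact convex subsets $C$ of $L_{t+\Delta/4}$.

*Step 2.* Solve each $(\mathrm Q(C))$. If one has a nonpositive value, make its solution the incumbent and update $f^\circ$. Otherwise let $\underline f=t$. Go to Step 1. □

**Lemma 4.1.** *If $c_f(\epsilon)=O(\epsilon^{-E})$ with $E>0$, then Algorithm 2 finds an $\epsilon$-optimal solution with $O(\epsilon^{-E})$ subproblems.*

*Proof:* A nonpositive value gives $g(x)\le y$ for some $y\in L_{t+\Delta/4}$, so the new incumbent has value at most $t+\Delta/4$. If all values are positive, then $g(X)$ misses $L_t$ and $f^*>t$. Thus $\underline f\le f^*\le f^\circ$ always holds, and each round multiplies $\Delta$ by at most $3/4$. The costs of the rounds are bounded by a geometric series. □

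### 4.2. Approximation by concave minorants

Let $D(r)$ be the closed ball of radius $r$ about the origin. For a function $\beta$ on a ball of $\mathbb R^q$, a *piece* is a continuous concave function $\gamma\le\beta$ defined on a compact convex subset of that ball. Let $\operatorname{cov}(\beta,U,\epsilon)$ be the least number of pieces such that, at each $u\in U$, one of them is defined and satisfies $\gamma(u)\ge\beta(u)-\epsilon$. Adding an affine function to $\beta$ does not change this number.

We write $H=\nabla^2\beta$ and use the operator norm for matrices. Part (i) of the next lemma is the familiar quadratic shift (cf. [1]), and part (ii) is a partial Legendre transform.

**Lemma 4.2.** *Let $\beta$ be $C^2$ on $D(1)$, let $u=(\zeta,w)\in\mathbb R^j\times\mathbb R^{q-j}$, and let $0<a\le1$. The constants below depend only on $q$ and $a$.*

(i) *If $|H|\le1$ and $H_{ww}\preceq-aI$, then $\operatorname{cov}(\beta,D(1),\epsilon)=O((1+1/\epsilon)^{j/2})$.*

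(ii) *If $|(H_{\zeta\zeta},H_{\zeta w})|\le1$ and $H_{\zeta\zeta}\succeq aI$, then there are $O((1+1/\epsilon)^{j/2})$ functions $\beta_\xi(w)$ on $D(a/8)$ such that*

$$
\operatorname{cov}(\beta,D(a/16),2\epsilon)\le\sum_\xi\operatorname{cov}(\beta_\xi,D(a/16),\epsilon).\tag{4.1}
$$

*For each of them there is a $C^1$ map $\zeta(w)$ such that, with $H$ evaluated at $(\zeta(w),w)$,*

$$
\zeta'(w)=-H_{\zeta\zeta}^{-1}H_{\zeta w},\qquad\nabla^2\beta_\xi=H_{ww}-H_{w\zeta}H_{\zeta\zeta}^{-1}H_{\zeta w}.\tag{4.2}
$$

*In particular, $\nabla^2\beta_\xi$ has $j$ fewer positive eigenvalues than $H$.*

*Proof:* (i) The function $\beta-|\zeta-\bar\zeta|^2/a$ is concave, because its second derivative in a direction $(d,d')$ is at most

$$
|d|^2+2|d||d'|-a|d'|^2-2|d|^2/a\le0.
$$

Let $\bar\zeta$ range over a $\sqrt{a\epsilon}$-net of the unit ball.

(ii) We may assume $\nabla\beta(0)=0$, so that $|\nabla_\zeta\beta(u)|\le|u|$. Let $\xi$ range over a $\sqrt{2a\epsilon}$-net contained in $D(a/8)\subset\mathbb R^j$, and define

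$$
\beta_\xi(w)=\min_{|\zeta|\le1/2}\{\beta(\zeta,w)-\xi^{\rm T}\zeta\},\qquad|w|\le a/8.
$$

The function being minimized is $a$-strongly convex, and its gradient at $\zeta=0$ has norm at most $a/4$. Its minimizer $\zeta(w)$ therefore has norm at most $1/4$ and solves $\nabla_\zeta\beta=\xi$. Implicit differentiation gives (4.2). The count of eigenvalues is the inertia formula for Schur complements.

By definition, $\xi^{\rm T}\zeta+\beta_\xi(w)\le\beta(\zeta,w)$ for $|\zeta|\le1/2$. Given $u\in D(a/16)$, choose $\xi$ within $\sqrt{2a\epsilon}$ of $\nabla_\zeta\beta(u)$. Strong convexity gives

$$
\xi^{\rm T}\zeta+\beta_\xi(w)\ge\beta(u)-\frac{|\xi-\nabla_\zeta\beta(u)|^2}{2a}\ge\beta(u)-\epsilon.
$$

Each piece $\gamma$ of $\beta_\xi$ yields the piece $\xi^{\rm T}\zeta+\gamma(w)$ of $\beta$, which proves (4.1). □

We next treat points where several eigenvalues vanish together. For $\sigma=i+\alpha$ with an integer $i\ge0$ and $0<\alpha\le1$, let $[H]_\sigma$ be the $\alpha$-Hölder seminorm of the derivatives of $H$ of order $i$. For $s>2$, a function is of class $C^s$ if this seminorm of its Hessian is locally finite for $\sigma=s-2$. We will use the standard interpolation inequality: on a fixed ball or cube, bounds on $|H|$ and $[H]_\sigma$ bound all derivatives of $H$ up to order $i$.

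Define $E(q,0)=0$ and

$$
E(q,\kappa)=\frac{\kappa-1}{2}+\max\Big\{\frac12,\ \frac{q-\kappa+1}{s}\Big\},\qquad1\le\kappa\le q-1.\tag{4.3}
$$

**Lemma 4.3.** *Suppose that on $D(1)\subset\mathbb R^q$ we have $H\preceq I$ and $[H]_{s-2}\le1$, and that $H$ has at most $\kappa\le q-1$ positive eigenvalues. Assume also one of the following:*

(i) *$2<s\le3$;*

(ii) *$3<s\le5$, $s\ne4$, $\kappa=q-1$ and $|H|\le1$.*

*Then $\operatorname{cov}(\beta,D(1/2),\epsilon)=O((1+1/\epsilon)^{E(q,\kappa)})$, with a constant depending only on $q$ and $s$.*

*Proof:* We use induction on $\kappa$. If $\kappa=0$, then $\beta$ is itself a piece. By scaling, the assertion extends to balls of any fixed radius and to any fixed bounds in place of $1$.

Let $\kappa\ge1$ and $\epsilon\le1$, and put $E'=1/2+E(q-1,\kappa-1)$. If $\kappa=1$, then $E'=1/2$, and our assumptions give $sE'\ne q$. If $\kappa\ge2$, then $E'=E(q,\kappa)$ and $sE'>q$. Hence, when $r$ runs through a geometric progression from order $\epsilon^{1/s}$ to order $1$,

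$$
\sum_rr^{-q}(r^s/\epsilon)^{E'}=O(\epsilon^{-E'}+\epsilon^{-q/s})=O(\epsilon^{-E(q,\kappa)}).\tag{4.4}
$$

In both cases we will bound the number of pieces by such a sum.

*Case* (i). Put $\alpha=s-2$ and $r_0=\epsilon^{1/s}$, and let $\mu(u)$ be the largest eigenvalue of $H(u)$.

Cover the points of $D(1/2)$ with $\mu<r_0^\alpha$ by $O(r_0^{-q})$ balls of radius $r_0/2$ centered at such points. On the ball with center $u^0$ we have $H\preceq2r_0^\alpha I$. Thus $\beta-r_0^\alpha|u-u^0|^2$ is a piece with error at most $\epsilon$.

Every other point $u^0$ satisfies $r^\alpha\le\mu(u^0)\le(2r)^\alpha$ for some $r=2^ir_0\le1$. Put $\rho=4^{-1/\alpha}r$, and consider on $D(1)$ the function

$$
\tilde\beta(u)=\frac{\beta(u^0+\rho u)}{3\rho^2r^\alpha}.
$$

Let $\zeta$ be the coordinate along an eigenvector for $\mu(u^0)$. Within distance $\rho$ of $u^0$, the matrix $H$ changes by at most $r^\alpha/4$. Hence the Hessian $\tilde H$ of $\tilde\beta$ satisfies $\tilde H\preceq I$, $[\tilde H]_\alpha\le1$ and the assumptions of Lemma 4.2(ii) with $j=1$, $a=1/4$.

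By (4.2), the resulting functions of $q-1$ variables have Hessians $\preceq I$ with bounded Hölder seminorms and at most $\kappa-1$ positive eigenvalues. By induction, $O((r^s/\epsilon)^{E'})$ pieces approximate $\beta$ within $\epsilon$ on a ball about $u^0$ whose radius is a fixed multiple of $r$. For each $r$ we need $O(r^{-q})$ such balls, and (4.4) applies.

*Case* (ii). Let $L$ be a large integer, to be fixed in terms of $q$ and $s$, and let $\theta=L^{-3}$. For a cube $Q$ of side $r$, let $Q^*$ be the concentric cube of side $3r$, and put

$$
A(Q)=\max\{r^{s-2},\ \max_{Q^*}|H|\},\qquad m(Q)=r^2A(Q).
$$

Call $Q$ *small* if $m(Q)\le\epsilon$, *good* if $|H|\ge\theta A(Q)$ throughout $Q$, and *bad* if it is neither.

Cover $D(1/2)$ by $O(1)$ equal cubes with $Q^*\subset D(1)$. Divide every bad cube into $L^q$ equal children, and repeat. The process ends because $m(Q)\le r^2$. Neither $A$ nor $m$ increases from a cube to its child.

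On a small cube with center $u^0$, the function $\beta-A(Q)|u-u^0|^2/2$ is a piece with error at most $q\epsilon$. The factor $q$ affects only the final constant.

Let $Q$ be good and $u^0\in Q$. The Hessian of $\beta(u^0+ru)/m(Q)$ on $D(1)$ has norm and seminorm at most $1$, so its Lipschitz constant is bounded. At the origin it has an eigenvalue of absolute value at least $\theta$. On a ball of fixed radius, the second derivative along the eigenvector keeps its sign and has absolute value at least $\theta/2$.

If the sign is negative, we apply Lemma 4.2(i) with $j=q-1$. If it is positive, we apply Lemma 4.2(ii) with $j=1$ and then the induction hypothesis, whose norm bounds follow by differentiating (4.2). A bounded number of the resulting balls cover $Q$. Since $E'\ge(q-1)/2$, a good cube needs $O((1+m(Q)/\epsilon)^{E'})$ pieces.

Each final cube is either an initial cube or the child of a bad cube, and bad cubes have $m>\epsilon$. The total number of pieces is therefore $O(\epsilon^{-E'}+\Sigma)$, where

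$$
\Sigma=\sum_{Q\text{ bad}}(m(Q)/\epsilon)^{E'}.
$$

Call a bad cube *flat* if $A(Q)\le r^{s-2}/\theta$. Then $\epsilon<m(Q)\le r^s/\theta$, and there are $O(r^{-q})$ cubes of side $r$. Hence the contribution $\Sigma_0$ of the flat cubes is bounded by (4.4).

Now let $Q$ be bad but not flat. Until $L$ is fixed below, the constants are independent of $L$. Rescale $Q$ to side $1$ and divide $H$ by $A(Q)$, so that $\max_{Q^*}|H|=1$ and $[H]_{s-2}\le\theta$. Then $H$ has a bounded Lipschitz constant and is within $O(\theta)$ of a Taylor polynomial of degree at most two. For large $L$, some entry $P$ of that polynomial has $\max_{Q^*}|P|\ge1/(2q)$.

Every bad child $Q'$ contains a point where $|H|<\theta$, and hence $|P|\le\eta$, for a common $\eta=O(\theta)$. The Lipschitz bound gives

$$
A(Q')=O(L^{-1})A(Q),\qquad m(Q')=O(L^{-3})m(Q).
$$

The inequality $|P|\le\eta$ cannot hold throughout $Q'$, since this would give $|P|=O(L^2\eta)=O(1/L)$ on $Q^*$. Thus $Q'$ meets the zero set of the nonzero polynomial $P^2-\eta^2$.

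By Wongkew's theorem [13], the $\rho$-neighborhood of the zero set of a nonzero polynomial of bounded degree has volume $O(\rho)$ in a fixed ball. So there are $O(L^{q-1})$ bad children. Their contribution to $\Sigma$ is $O(L^{q-1-3E'})$ times that of $Q$. This exponent is negative, and we fix $L$ so that the factor is at most $1/2$.

Summing over parents, we obtain

$$
\Sigma\le O(\epsilon^{-E'})+L^q\Sigma_0+\Sigma/2,
$$

which completes the proof. □

### 4.3. The concavity index

From now on, let $f$ be $C^2$ on an open set $S\supset Y_0$, with $\nabla f\ne0$ on $S$. Let $\iota(y)$ and $\nu(y)$ be the numbers of negative and zero eigenvalues of the form $\nabla^2f(y)$ restricted to the hyperplane $\nabla f(y)^\perp$. We call $\iota(y)$ the *concavity index*.

We say that $f$ is *$\kappa$-regular* if at each $y\in Y_0$ at least one of the following holds:

$$
\text{(R1)}\ \ \iota(y)+\nu(y)\le\kappa;\qquad\qquad\text{(R2)}\ \ \iota\text{ is constant near }y\text{ and }\iota(y)\le\kappa.
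$$

Condition (R2) allows zero eigenvalues, and neither condition restricts the rotation of the concave directions.

Put $q=p-1$ and write $y=Ru+ve$, where the columns of $R$ form an orthonormal basis of $e^\perp$. Monotonicity gives $e^{\rm T}\nabla f>0$ on $Y_0$. Near any $y^0\in Y_0$, the implicit function theorem therefore gives functions $\beta_t$ such that

$$
f(y)\le t\iff v\le\beta_t(u),\tag{4.5}
$$

for $t$ near $f(y^0)$. Differentiating $f(Ru+\beta_t(u)e)=t$ twice shows that $\nabla^2\beta_t$ is congruent to a negative multiple of the restricted form. It thus has $\iota$ positive and $\nu$ zero eigenvalues.

**Theorem 4.4.** *Let $f$ be as above and let $\kappa\ge1$. Define $E$ in the following two cases.*

(a) *If $f$ is $\kappa$-regular, let $E=\kappa/2$.*

(b) *If $f$ is $C^s$ and $\iota\le\kappa\le p-2$ on $S$, and if either $2<s\le3$, or $\kappa=p-2$ and $3<s\ne4$, let*

$$
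E=\frac{\kappa-1}{2}+\max\Big\{\frac12,\ \frac{p-\kappa}{s}\Big\}.
$$

*In either case $N_f(\epsilon)=O(\epsilon^{-E})$. Algorithm 1, with $\delta=\epsilon/4$ and $M=O(1/\epsilon)$, solves $O(\epsilon^{-E}\log(1/\epsilon))$ subproblems. The constants depend on $f$ but not on $n$, $X$ or $g$.*

*Proof:* Fix $y^0=Ru^0+v^0e\in Y_0$. We first show that on some ball $U$ about $u^0$,

$$
\operatorname{cov}(\beta_t,U,\epsilon)=O(\epsilon^{-E})\tag{4.6}
$$

uniformly for $t$ near $f(y^0)$. We rotate and scale the coordinates as needed.

Under (R1), Lemma 4.2(i) applies with $j=\iota(y^0)+\nu(y^0)$. Under (R2), Lemma 4.2(ii) applies with $j=\iota(y^0)$; each $\beta_\xi$ is then concave and is a single piece. In case (b), the functions $\beta_t$ have uniformly bounded $C^s$ norms, and Lemma 4.3 applies. If $s>5$ we replace $s$ by $5$, which leaves $E$ unchanged.

Take a compact convex neighborhood $W$ of $y^0$ that projects into $U$ and is so small that (4.5) and (4.6) apply for all $t\in f(W)$. If $t\notin f(W)$, then $L_t\cap W$ is empty or equals the convex set $Y_0\cap W$. If $t\in f(W)$, the pieces $\gamma$ in (4.6) give compact convex sets

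$$
\{y\in Y_0\cap W\mid u\in\operatorname{dom}\gamma,\ v\le\gamma(u)+\epsilon\}
$$

that cover $L_t\cap W$. On these sets $v\le\beta_t(u)+\epsilon$, so $f\le t+O(\epsilon)$.

Finitely many such neighborhoods cover $Y_0$. Hence $c_f(\epsilon)=O(\epsilon^{-E})$, and the assertions follow from Lemma 4.1 and Theorem 3.2. □

Regularity is generic. Among $C^2$ functions with $\nabla f>0$ on $Y_0$, consider those with $\max_{Y_0}(\iota+\nu)=\max_{Y_0}\iota$. They satisfy (R1) everywhere with $\kappa=\max_{Y_0}\iota$. They form an open set in the $C^2$ norm, since $\iota$ is lower and $\iota+\nu$ is upper semicontinuous in $(f,y)$. They are also dense: if $y^0$ maximizes $\iota+\nu$, then $f-\tau|y-y^0|^2$ is such a function for all small $\tau>0$.

## 5. Lower Bounds and Examples

We will now show that the exponents in Theorem 4.4 cannot be lowered.

### 5.1. Lower bounds

**Theorem 5.1.** *Let $f$ be as in Section 4.3. If $\iota(y^0)\ge\kappa\ge1$ at some $y^0\in Y_0$, then $N_f(\epsilon)=\Omega(\epsilon^{-\kappa/2})$.*

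*Proof:* By lower semicontinuity we may take $y^0$ in the interior of $Y_0$. Let $t=f(y^0)$ and $\beta=\beta_t$. There are $a>0$ and a small $\kappa$-dimensional ball $U$ about $u^0$ on which $\beta$ is $a$-strongly convex. The set

$$
K=\{Ru+ve\mid u\in U,\ \beta(u)\le v\le\max_U\beta\}
$$

is a compact convex subset of $Y_0$ on which $f\ge t$.

For a suitable constant $C$ and all small $\epsilon$, the points $Ru+(\beta(u)-C\epsilon)e$ with $u\in U$ lie in $Y_0$ and have $f\le t-2\epsilon$. Let $B$ consist of these points, with $u$ in a maximal $\sqrt{8C\epsilon/a}$-separated subset of $U$. Then $|B|=\Omega(\epsilon^{-\kappa/2})$. By strong convexity, the midpoint of any two of them lies in $K$. Lemma 2.2 applies. □

**Theorem 5.2.** *Let $1\le\kappa\le p-2$, $s>2$ and $E<(\kappa-1)/2+(p-\kappa)/s$. There is a $C^s$ function $f$, with $\nabla f>0$ and $\iota\le\kappa$ near $Y_0$, such that $N_f(\epsilon)=\Omega(\epsilon^{-E})$.*

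*Proof:* Put $d=p-\kappa$ and take $s'>s$. Take $r<1/4$ so small that $\tau=r^{s'}\le r^2/6$. Choose a maximal $6r$-separated set $a_1,\dots,a_m$ in $D(1/2)\subset\mathbb R^d$, so that $m\ge(12r)^{-d}$. Let $D_i$ be the ball of radius $r$ about $a_i$, and define the affine functions

$$
\ell_i(w)=2+|w|^2-|w-a_i|^2.
$$

*The function.* Choose a smooth convex $\chi\ge0$ on $\mathbb R^d$ that vanishes on $D(1)$ and satisfies $\chi(w)\ge3|w|$ for $|w|\ge2$. Choose a smooth, convex, nondecreasing $\omega$ with $\omega(t)=0$ for $t\le-1$ and $\omega(t)=t$ for $t\ge1$. Let

$$
\phi(w)=\sum_i\omega\big(\ell_i(w)-\chi((w-a_i)/r)\big).
$$

The $i$th term vanishes for $|w-a_i|\ge2r$, so the supports are disjoint. We have $\phi=\ell_i$ on $D_i$, and $0\le\phi\le\max\{1,\max_i\ell_i\}$ everywhere. The Hessian of each term is a matrix of rank at most one plus a negative semidefinite matrix. It therefore has at most one positive eigenvalue.

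Starting from $\beta_0=0$, $\psi_0=1$ and $A_0=\{0\}$, define

$$
\begin{aligned}
\beta_{k+1}(w)&=\phi(w)+\tau\sum_i\beta_k((w-a_i)/r),\\
\psi_{k+1}(w)&=\max\Big\{1,\ \max_i\big[\ell_i(w)+\tau\psi_k((w-a_i)/r)\big]\Big\},\\
A_{k+1}&=\bigcup_i(a_i+rA_k).
\end{aligned}
$$

Each $\beta_k$ is smooth and supported inside $D(1)$, and its copies are added only where $\phi$ is affine. Hence $\nabla^2\beta_k$ has at most one positive eigenvalue. The difference $\beta_{k+1}-\beta_k$ consists of disjoint copies of $\phi$, scaled by $r^k$ in width and $\tau^k$ in height. Its $C^s$ norm is $O((\tau/r^s)^k)$. Thus $\beta_k$ converges in $C^s$ to a function $\beta_\infty$, whose Hessian also has at most one positive eigenvalue.

For $u=(\zeta,w)\in\mathbb R^{\kappa-1}\times\mathbb R^d$, use the coordinates $y=e/2+cRu+c^3ve$, and set

$$
f(y)=v-|\zeta|^2-\beta_\infty(w).
$$

Then $\iota\le\kappa$. For small $c>0$ we have $\nabla f>0$ near $Y_0$, and $Y_0$ contains all points with $|\zeta|,|w|\le1$ and $|v|\le9$.

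*The convex majorants.* We claim that $\psi_k$ is convex and 2-Lipschitz and that

$$
\psi_k(w)\le2+|w|^2+r^2.\tag{5.1}
$$

The first two properties follow by induction from $|\nabla\ell_i|\le1$ and $2\tau/r\le1$. Assuming the claim for $k$, we have $\psi_k(w)\le4+2|w|$. With $t=|w-a_i|/r$, the $i$th bracket in $\psi_{k+1}$ is then at most

$$
2+|w|^2-r^2t^2+\tau(4+2t).
$$

Since $\tau\le r^2/6$, this proves (5.1) for $k+1$.

For $t\ge5$ the same expression is at most $2+|w|^2-r^2$, whereas $\ell_i\ge2+|w|^2-r^2$ on $D_i$. Consequently $\psi_{k+1}$ equals its $i$th bracket on $D_i$. Induction now gives

$$
\beta_k\le\psi_k\ \text{ everywhere},\qquad\psi_k=\beta_k+\tau^k\ \text{ on }A_k.
$$

By (5.1), $0\le\beta_\infty\le4$. Since $\beta_\infty-\beta_k$ consists of disjoint copies of $\beta_\infty$ scaled by $\tau^k$ in height,

$$
\beta_k\le\beta_\infty\le\beta_k+4\tau^k.\tag{5.2}
$$

For distinct $w,w'\in A_k$ we also have

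$$
\frac{\psi_k(w)+\psi_k(w')}{2}-\psi_k\Big(\frac{w+w'}{2}\Big)\ge6\tau^k.\tag{5.3}
$$

If the two points lie in the same $D_i$, this follows by induction. Otherwise $|w-w'|\ge4r$, and the lower bound on $\ell_i$ together with (5.1) shows that the left side is at least $4r^2-2r^2\ge6\tau$.

*The hard instances.* In the coordinates $(\zeta,w,v)$, let

$$
K=\{|\zeta|\le1,\ |w|\le1,\ |\zeta|^2+\psi_k(w)+4\tau^k\le v\le9\}.
$$

Let $B$ consist of the points $(\zeta,w,|\zeta|^2+\psi_k(w)-2\tau^k)$, where $w\in A_k$ and $\zeta$ ranges over a maximal $\sqrt{24\tau^k}$-separated subset of the unit ball.

By (5.2), $f\ge0$ on $K$ and $f\le-\tau^k$ on $B$. By (5.3) and the separation of the points $\zeta$, the midpoint of any two distinct points of $B$ lies in $K$. Lemma 2.2 gives

$$
N_f(\epsilon)\ge|B|=\Omega\big(m^k\tau^{-k(\kappa-1)/2}\big)\qquad\text{for }\epsilon<\tau^k.
$$

Taking $\tau^{k+1}\le\epsilon<\tau^k$, we obtain the exponent $(\kappa-1)/2+\ln m/\ln(1/\tau)$. It exceeds $E$ when $s'$ is close to $s$ and $r$ is small. □

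**Corollary 5.3.** *Let $f$ be as in Section 4.3, and let $\kappa=\max_{Y_0}\iota\ge1$. Then*

$$
N_f(\epsilon)=\Theta(\epsilon^{-\kappa/2})
$$

*if either of the following holds:*

(i) *$f$ is $\kappa$-regular;*

(ii) *$\kappa\ge p-2$, $\iota\le\kappa$ on $S$, and $f$ is $C^s$ for some $s>4$.*

*For $p=3$, the smoothness in* (ii) *cannot be lowered to any $s<4$.*

*Proof:* Combine Theorems 4.4 and 5.1, noting that (R1) always holds when $\kappa=p-1$. For $p=3$, $\kappa=1$ and $2<s<4$, Theorem 5.2 gives exponents greater than $1/2$. □

### 5.2. Examples

Let us first consider the two test families of [6], on a box in the positive orthant. The index is unaffected by scaling the box.

For $f=\prod_jy_j$, strict concavity of $\ln f$, whose Hessian is negative definite, gives $\iota\equiv p-1$. Hence $N_f(\epsilon)=\Theta(\epsilon^{-(p-1)/2})$.

For $f=y_1y_2+\dots+y_{p-1}y_p+y_py_1$ with $p\ge3$, the Hessian $A$ has eigenvalues $2\cos(2\pi j/p)$, $0\le j<p$. The tangent hyperplane is the $A$-orthogonal complement of $y$, and $y^{\rm T}Ay>0$. Thus $\iota$ is constant and equals the number of negative eigenvalues of $A$. The optimal exponents for $p=3,4,5$ are $1$, $1/2$ and $1$.

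To see the effect of rotating directions, consider on $Y_0$ the function

$$
f(y)=5e^{\rm T}y+\ln(1+16|u|^2),\qquad u=R^{\rm T}y.
$$

The logarithmic term has gradient of norm at most $4$, so $\nabla f>0$. Its second derivative is positive in the directions of $u$-space orthogonal to $u$, and negative along $u$ when $|u|>1/4$. Hence $\max\iota=1$, condition (R1) holds with $\kappa=1$, and

$$
N_f(\epsilon)=\Theta(\epsilon^{-1/2})\qquad\text{for every fixed }p.
$$

On the other hand, every direction not parallel to $e$ has negative curvature somewhere in $Y_0$. A constant matrix $\Gamma\succeq0$ with $\nabla^2f+\Gamma\succeq0$ on $Y_0$ must therefore have rank at least $p-1$. Estimates based on such a matrix give at best the exponent $(p-1)/2$.

All our bounds count subproblems. Algorithm 1 also evaluates $f$ at $(M+1)^p$ points, and we have not tested it computationally. For functions that are not $\kappa$-regular, we have not determined the worst exponent when $1\le\kappa\le p-3$ and $s>3$.
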